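# Polynomial tails that are invisible to the residual coefficient of variation at geometric thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Castillo, Daoudi and Lockhart test exponentiality with the residual coefficients of variation at the thresholds that leave $1,1/2,1/4,\dots$ of the sample in the tail. This article finds the exact limit of that method. Tests based on these coefficients, with size tending to zero, can have power tending to one against every continuous distribution with infinite $p$-th moment if and only if $p<\log 4/\log(4/3)=4.8188\ldots$ When the standardized residual moments up to order $r$ are used, the critical exponent is still finite, and it is asymptotic to $(2/\pi)(4/\log 2)^{r-1}(r-1)!$ as $r\to\infty$.

For every sufficiently large $\alpha$, a smooth, decreasing and convex density is constructed whose tail probabilities are of order $x^{-\alpha}$, though not regularly varying. Under this density the coefficients have asymptotically the same joint law, in total variation, as for exponential data, provided that the number of exceedances of the highest threshold tends to infinity. Finally, we characterize the grids of quantiles on which a unit coefficient of variation forces a light tail.

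## 1 Introduction

The theorems of Balkema and de Haan (1974) and Pickands (1975) make the generalized Pareto family the standard model for excesses over a high threshold. Within that family, exponential and polynomial tails are separated by the coefficient of variation (CV). Outside it one CV is not enough, but the residual CV, known at every threshold, determines the distribution up to scale; see Gupta and Kirmani (2000).

On this basis, del Castillo, Daoudi and Lockhart (2014) proposed the statistic
$$T_m=n\sum_{k=0}^m\rho^k(cv_k-1)^2,\qquad \rho=1/2,$$
where $cv_k$ is the empirical CV of the largest $n\rho^k$ excesses. They found its asymptotic null distribution. Their simulations show that it detects the absolute value of a Student $t_4$ variable, which has CV equal to one. Del Castillo and Padilla (2016) extended the method to generalized Pareto null hypotheses and to threshold selection. Belzile and Davison (2026) report poor simulated performance of the selection procedure. We know of no earlier lower bound for these tests.

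The aim of this paper is to determine which tails can be detected from such a grid of thresholds, however the coefficients are combined. There are three main results.

1. There is an exact critical moment exponent for tests whose size tends to zero. It equals $4.8188\ldots$ for the dyadic grid. Below it, $T_m$ with a growing number of thresholds already has power tending to one.
2. Adding higher residual moments raises the exponent at a factorial rate, which we find with its constant. No fixed number of moments makes it infinite.
3. Against certain polynomial tails of large index, every test based on $cv_0,\dots,cv_m$ has asymptotic power equal to its size, as long as $n\rho^m\to\infty$.

The closest characterization results concern lack of memory on a lattice; see Marsaglia and Tubilla (1975), Lau and Rao (1982) and Chukova and Dimitrov (1992). Their periodic solutions still decay exponentially. Here the scale may grow from one threshold to the next, and the examples resemble the semi-Pareto laws of Pillai (1991).

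General obstacles to inference about moments go back to Bahadur and Savage (1956), and the diagonal argument in Section 5 is in the spirit of Dembo and Peres (1994). The obstacle found here belongs to the grid statistics. A Kolmogorov–Smirnov test with estimated scale, for instance, is consistent against all our alternatives.

Section 2 finds the heaviest tails that have exponential residual moments on the grid. Section 3 gives the normal approximation needed afterwards. The indistinguishable polynomial tail is constructed in Section 4, and the limits on power are proved in Section 5. Section 6 deals with finer grids.

## 2 Residual moments on a grid of thresholds

All distributions of the observations are continuous and concentrated on $(0,\infty)$. Write $\bar F=1-F$, and let $W$ be a standard exponential variable. Fix $0<\rho<1$, put $\delta=\log(1/\rho)$, and let $r\ge2$ be an integer.

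Take $q_0=0$ and $\bar F(q_k)=\rho^k$. Let $e_k=E(X-q_k\mid X>q_k)$, and let $Y_k$ have the law of $(X-q_k)/e_k$ given $X>q_k$. We say that $F$ *passes to order $r$* if $EX^r<\infty$ and, for some choice of these quantiles,
$$EY_k^j=j!\qquad(k\ge0,\ 1\le j\le r).$$
For $r=2$ this says that the residual CV is one at every $q_k$.

Put $a_k=e_{k+1}/e_k$ and $b_k=(q_{k+1}-q_k)/e_k$. For a polynomial $P$ of degree at most $r$,
$$E[P(Y_k);Y_k\le b_k]=EP(Y_k)-\rho\, EP(b_k+a_kY_{k+1}).\tag{1}$$
Accordingly, for $a,b>0$ define
$$\Lambda(P)=EP(W)-\rho\, EP(b+aW).$$
Call a functional *strictly positive* if it is positive at every nonzero polynomial in its domain that is nonnegative on $[0,b]$. The pair $(a,b)$ is *$r$-admissible* if $\Lambda$ is strictly positive on the polynomials of degree at most $r$.

The admissible pairs form an open set. It contains $(1,\delta)$, for which $\Lambda(P)=\int_0^\delta P(y)e^{-y}dy$. Also, $\Lambda(y^r)>0$ implies $\rho a^r<1$. Hence
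$$a_r^*=\sup\{a:(a,b)\text{ is $r$-admissible for some }b\}$$
lies in $(1,\infty)$, and we define the *critical exponent*
$$\alpha_r=\delta/\log a_r^*<\infty .$$

**Proposition 1.** *Every 2-admissible pair satisfies*
$$(1-\rho)a<a+b-1<\frac{1-\rho}{\rho},\qquad \rho(2-\rho)a^2<1.\tag{2}$$
*Every $a\ge1$ with $\rho(2-\rho)a^2<1$ belongs to a 2-admissible pair. Thus*
$$\alpha_2=\frac{2\log\rho}{\log\{\rho(2-\rho)\}},$$
*which is $\log4/\log(4/3)$ for $\rho=1/2$.*

**Proof.** Write $s=a+b$. The first two inequalities are $\Lambda(b-y)>0$ and $\Lambda(y)>0$. Positivity on squares of linear polynomials is equivalent to
$$\Lambda(1)\Lambda(y^2)-\Lambda(y)^2=(1-\rho)(1-\rho a^2)-\rho(s-1)^2>0.\tag{3}$$
Inserting $s-1>(1-\rho)a$ gives the last inequality in (2).

For the converse, first choose $s>1$ so that the expression in (3) vanishes. On quadratics, $\Lambda$ is then $1-\rho$ times evaluation at $y_0=(1-\rho s)/(1-\rho)$. The assumption $a\ge1$ gives $y_0>0$, and $\rho(2-\rho)a^2<1$ gives $y_0<b$. Therefore $\Lambda(y(b-y))>0$.

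A small decrease of $s$ preserves this inequality and makes (3) hold. These two conditions suffice, because a quadratic that is nonnegative on $[0,b]$ is a square plus a nonnegative multiple of $y(b-y)$. ∎

In particular, for every $r$, admissible pairs satisfy
$$0<1-\rho a_2^*<b<1/\rho.\tag{4}$$

### 2.1 Construction of distributions

Suppose we are given numbers $a_k\ge1$, numbers $b_k$ in a compact subset of $(0,\infty)$, and positive functions $g_k$ on $[0,b_k]$ with integral $1-\rho$. Define a probability density $f$ by
$$\begin{gathered}q_0=0,\quad e_0=1,\quad q_{k+1}=q_k+b_ke_k,\quad e_{k+1}=a_ke_k,\\ f(x)=\frac{\rho^k}{e_k}\,g_k\Big(\frac{x-q_k}{e_k}\Big),\qquad q_k\le x<q_{k+1}.\end{gathered}\tag{5}$$
We call $(a_k,b_k,g_k)$ the $k$-th *cell*, and define $Y_k$ from these $q_k$ and $e_k$.

**Proposition 2.** *(i) If $(a,b)$ is $r$-admissible, there is a positive $C^\infty$ function $g$ on $[0,b]$ with $\int Pg=\Lambda(P)$ for $\deg P\le r$. It can be taken equal to $e^{-y}$ near $0$ and to $(\rho/a)e^{-(y-b)/a}$ near $b$.*

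*(ii) Let $(\lambda_k)$ be a bounded sequence of linear functionals on the polynomials of degree at most $s$. Suppose that $\rho\sup_ka_k^s<1$ and*
$$\int_0^{b_k}Pg_k=\lambda_k(P)-\rho\,\lambda_{k+1}\big(P(b_k+a_k\,\cdot)\big).\tag{6}$$
*Then $EP(Y_k)=\lambda_k(P)$ under (5).*

**Proof.** (i) Choose a positive smooth $g^{(0)}$ of the required form near the endpoints. If its integral is small enough, $P\mapsto\Lambda(P)-\int Pg^{(0)}$ is still strictly positive.

The functionals $P\mapsto\int Pg^{(1)}$, with $g^{(1)}\ge0$ smooth and compactly supported in $(0,b)$, form a convex cone. Its closure contains the evaluations at points of $[0,b]$, and hence, by separation, all nonnegative functionals. A convex set in finite dimension contains the interior of its closure. So the cone contains every strictly positive functional, and we can take $g=g^{(0)}+g^{(1)}$.

(ii) Iterating (6) gives, for $K>k$,
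$$\lambda_k(P)=E\Big[P(Y_k);Y_k\le\frac{q_K-q_k}{e_k}\Big]+\rho^{K-k}\lambda_K\Big(P\Big(\frac{q_K-q_k+e_K\,\cdot}{e_k}\Big)\Big).\tag{7}$$
With $\bar a=\sup a_k$, the last term is $O(\rho^KK^s\bar a^{Ks})$. Let $K\to\infty$, taking $P$ to be a monomial. ∎

Cells with $a\ge1$ supplied by part (i) will be called *admissible*. Any sequence of them gives a positive $C^\infty$ density in (5).

**Theorem 3.** *If $F$ passes to order $r$, then $\bar F(x)=O(x^{-\alpha_r})$. For values of $\alpha$ arbitrarily close to $\alpha_r$, there is a distribution with a positive smooth density that passes to order $r$ and has $\bar F(x)\asymp x^{-\alpha}$. For $r=2$, every $\alpha>\alpha_2$ occurs.*

**Proof.** If $F$ passes, (1) represents $\Lambda$ by a nonzero measure without atoms on $[0,b_k]$. Thus $(a_k,b_k)$ is admissible. By (4), $q_k=O((a_r^*)^k)$, which gives the bound.

Conversely, repeat one admissible cell with $a>1$ in (5), and apply Proposition 2(ii) with $\lambda_k(P)=EP(W)$. Then $q_k\asymp a^k$, so the tail has exponent $\delta/\log a$. The last assertion follows from Proposition 1. ∎

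### 2.2 Higher moments

**Theorem 4.** *For fixed $\rho$, as $r\to\infty$,*
$$\alpha_r\sim\frac2\pi\Big(\frac4\delta\Big)^{r-1}(r-1)!\,.$$

**Proof.** Put $\eta=\log a\ge0$, $\omega_\nu(b)=(4/b)^\nu\nu!$ and $\omega_\nu=\omega_\nu(\delta)$. We must show that $\omega_{r-1}\log a_r^*\to\pi\delta/2$. Throughout, $b$ stays in a fixed compact subset of $(0,\infty)$, and the estimates are uniform in $b$. Write
$$I(P)=\int_0^bP(y)e^{-y}dy,\qquad \Delta(P)=\Lambda(P)-I(P)=e^{-b}EP(b+W)-\rho EP(b+aW).$$

*Step 1: Chebyshev polynomials.* Let $C_\nu$ and $U_\nu$ be the Chebyshev polynomials of the first and second kinds in the variable $x=2y/b-1$. Let $P$ be one of them, with leading coefficient $\ell$ in $y$. Thus $\ell\nu!$ equals $\omega_\nu(b)$ for $U_\nu$, and $\omega_\nu(b)/2$ for $C_\nu$ when $\nu\ge1$.

The distances from $b$ to the zeros of $P$ lie in $[0,b]$ and have mean $b/2$. If $\sigma_i$ are their elementary symmetric functions, then
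$$EP(b+aW)=\ell\,\nu!\,a^\nu h_P(1/a),\qquad h_P(u)=\sum_{i=0}^\nu\frac{(\nu-i)!}{\nu!}\,\sigma_iu^i.$$
By Maclaurin's inequality, the $i$-th coefficient of $h_P$ lies in $[0,(b/2)^i/i!]$. It tends to the upper endpoint as $\nu\to\infty$, since $i!\,\sigma_i=(\nu b/2)^i+O(\nu^{i-1})$. Hence $h_P(u)-e^{bu/2}$ and its derivative tend to zero uniformly on $[0,1]$.

Let $\kappa_P$ be the average of $uh_P'(u)/h_P(u)$ at $u=e^{-t\eta}$ over $0\le t\le1$. These numbers are bounded, and $\kappa_P-\kappa_Q\to0$ uniformly when both degrees tend to infinity. We have
$$\Delta(P)=e^{-b}\ell\,\nu!\,h_P(1)\,(1-e^{z_P}),\qquad z_P=b-\delta+\eta(\nu-\kappa_P).\tag{8}$$

*Step 2: polynomials of degree at most $r-1$.* Suppose that, for a fixed $K$,
$$\eta\le K/\omega_{r-1},\qquad |z_{C_r}|\le K/\omega_r.\tag{9}$$
Then $b-\delta=O(r/\omega_{r-1})$, so $\omega_\nu(b)/\omega_\nu\to1$ uniformly in $\nu\le r$. Since
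$$z_{U_\nu}=z_{C_r}-\eta\,(r-\nu+\kappa_{U_\nu}-\kappa_{C_r}),$$
formula (8) gives
$$\Delta(U_{r-1})=e^{-\delta/2}\eta\,\omega_{r-1}+o(1),\qquad \sum_{\nu\le r-2}|\Delta(U_\nu)|=O\Big(\sum_{\nu\le r-2}\frac{(r-\nu)\omega_\nu}{\omega_{r-1}}\Big)=o(1).$$

Let $P=\sum_{\nu<r}u_\nu U_\nu$ be nonnegative on $[0,b]$. We have $u_\nu=(2/\pi)\int_{-1}^1PU_\nu\sqrt{1-x^2}\,dx$ and $|U_\nu|\sqrt{1-x^2}\le1$. Thus $|u_\nu|=O(I(P))$, uniformly in $\nu$. It follows that, uniformly in such $P$,
$$\Lambda(P)=(1+o(1))\,I(P)+e^{-\delta/2}\eta\,\omega_{r-1}u_{r-1}.\tag{10}$$

Next we show that, when $b\to\delta$,
$$\min\{I(P):P\ge0\text{ on }[0,b],\ \deg P=r-1,\ u_{r-1}=-1\}\longrightarrow\frac{\pi\delta}{2}e^{-\delta/2}.\tag{11}$$
Two results from Szegő (1975, Theorems 1.21.1 and 12.7.1) are used.

* A polynomial that is nonnegative on $[-1,1]$ has the form $A^2+(1-x^2)B^2$ if its degree is even, and $(1+x)A^2+(1-x)B^2$ if it is odd. Neither term has larger degree than the polynomial.
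* Let $v\ge0$ be an integrable weight with $\mathcal G(v)=\exp\{\pi^{-1}\int_{-1}^1\log v\,(1-x^2)^{-1/2}dx\}>0$. The minimum of $\int B^2v$ over monic $B$ of degree $l$ is asymptotic to $\pi4^{-l}\mathcal G(v)$.

In the variable $x$, the weight of $I$ is $(1+o(1))w$ uniformly, where $w=(\delta/2)e^{-\delta(1+x)/2}$. Here $\mathcal G(w)=(\delta/2)e^{-\delta/2}$ and $\mathcal G(1\pm x)=1/2$. The leading coefficient of $P$ in (11) is $-2^{r-1}$, so the minimum has $A=0$. For $r-1=2l$ it is asymptotic to $2^{2l}\pi4^{-(l-1)}\mathcal G(w)/4$. For $r-1=2l+1$ it is asymptotic to $2^{2l+1}\pi4^{-l}\mathcal G(w)/2$. Both equal $\pi\mathcal G(w)$, which proves (11).

*Step 3: upper bound for $a_r^*$.* Let $(a,b)$ be $r$-admissible. Since $|C_\nu|\le1$ on $[0,b]$, we have $|\Delta(C_\nu)|\le2$ for $\nu\le r$. By (8), $z_{C_\nu}=O(1/\omega_\nu(b))$ for $\nu=r-1$ and $\nu=r$. Their difference is $\eta(1+o(1))$.

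Hence $\eta=O(1/\omega_{r-1}(b))$ and $b-\delta=o(1/r)$, so (9) holds for some fixed $K$. Positivity of $\Lambda$, with (10) and (11), now gives $\eta\,\omega_{r-1}\le\pi\delta/2+o(1)$.

*Step 4: lower bound for $a_r^*$.* Fix $0<\tau<\pi\delta/2$, and take $\eta=\tau/\omega_{r-1}$ and $K=6e^{\delta/2}$. On $[\delta/2,2\delta]$, the function $z_{C_r}=b-\delta+o(1)$ is continuous in $b$. For large $r$, choose a subinterval $J$ on which it goes from $-K/\omega_r$ to $K/\omega_r$ while staying between these values.

For $b\in J$, (10) and (11) show that $\Lambda$ is strictly positive up to degree $r-1$. At the two ends of $J$, (8) gives $\Delta(C_r)=3+o(1)$ and $-3+o(1)$. Thus $\Lambda(C_r)>1$ at one end and $\Lambda(C_r)<-1$ at the other.

With $P$ ranging over polynomials of degree less than $r$, and inequalities taken on $[0,b]$, put
$$\Lambda^+=\inf_{P\ge C_r}\Lambda(P),\qquad\Lambda^-=\sup_{P\le C_r}\Lambda(P).$$
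These are the classical bounds for the next moment; see Karlin and Studden (1966). By strict positivity they are attained, and $-1\le\Lambda^-<\Lambda^+\le1$. In the variable $x$, they are finite concave and convex functions on the open cone of strictly positive functionals. They are therefore continuous in $b\in J$.

So $\Lambda(C_r)=(\Lambda^-+\Lambda^+)/2$ for some $b\in J$. Every nonnegative polynomial of degree $r$ is a positive multiple of $P-C_r$ or of $C_r-P$, with $\deg P<r$. Hence this pair $(a,b)$ is $r$-admissible. Let $\tau\uparrow\pi\delta/2$. ∎

## 3 Asymptotic distribution

For a sample of $n$ independent observations, put $n_k=\lfloor n\rho^k\rfloor$, $\hat q_0=0$, and $\hat q_k=X_{(n-n_k)}$ for $k\ge1$. When $n_k\ge2$, define
$$\hat\mu_{k,j}=\frac1{n_k}\sum_{i=1}^n(X_i-\hat q_k)_+^j,\qquad S_{k,j}=\frac{\hat\mu_{k,j}}{\hat\mu_{k,1}^{\,j}},\qquad cv_k=(S_{k,2}-1)^{1/2}.$$
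From now on, distances between laws are total variation distances. The first result is a uniform version of the classical local limit theorem.

**Proposition 5.** *Let $Y$ have a density whose variation on $\mathbb R$ is at most $C_0$, and let $E|Y|^{3r}\le C_0$. The covariance matrix of $(Y,\dots,Y^r)$ and its inverse are bounded. The standardized sum of $N$ independent copies of this vector is within $O(N^{-1/4})$ of the standard normal law. The constants depend only on $r$ and $C_0$.*

**Proof.** Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds the integral of $\exp(i\sum_{j=1}^rs_jy^j)$ over any subinterval of $[-1,1]$ by $C|s|^{-1/r}$. Rescale to $[-M,M]$, where $M\ge1$, and integrate by parts. The characteristic function $\chi$ of the vector then satisfies $|\chi(s)|\le CM|s|^{-1/r}+C/M$. Hence $|\chi(s)|\le C|s|^{-1/(2r)}$.

The inequality $1-|\chi(2s)|^2\le4(1-|\chi(s)|^2)$ now gives $1-|\chi(s)|^2\ge C^{-1}\min(|s|^2,1)$. In particular, the covariance is bounded below.

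Use these two bounds away from zero and Taylor's formula near zero. The characteristic function of the standardized sum is then within $O(N^{-1/2})$ of the normal one in $L^1$, for large $N$. The densities therefore differ by $O(N^{-1/2})$ uniformly. Integrate over the ball of radius $N^{1/(4r)}$. ∎

Call a density of the form (5) *regular* if it is $C^1$, it passes to order $r$, and $g_k$, $1/g_k$, $g_k'$ and $EY_k^{3r}$ are bounded uniformly in $k$. The standard exponential density is regular. For a regular density, put $\varepsilon_k=(n\rho^k)^{-1/2}$, $t_k=(\hat q_k-q_k)/e_k$ and
$$\theta_k=\big(t_k,\ \hat\mu_{k,1}/e_k-1,\ S_{k,2}-2!,\ \dots,\ S_{k,r}-r!\big),\qquad R_k=\theta_k/\varepsilon_k .$$
The coordinate $t_0=0$ is omitted. For $k\ge1$, let $\mathcal F_k$ be generated by the $n_k+1$ largest observations.

**Proposition 6.** *For a regular density there are a constant $C$, matrices $A_k$ and invertible matrices $B_k$, none depending on $n$, with the following properties.*

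*(i) On the event $|R_{k+1}|\le\varepsilon_k^{-1/4}$, the law of $R_k$ given $\mathcal F_{k+1}$ is within $C\varepsilon_k^{1/4}$ of $N(A_kR_{k+1},B_kB_k')$.*

*(ii) The law of $(R_0,\dots,R_m)$ is within $C\varepsilon_m^{1/4}$ of a centred normal law that does not depend on $n$.*

**Proof.** We may assume that $\varepsilon=\varepsilon_k$ is small. All bounds below are uniform in $k$. Work on the scale $y=(x-q_k)/e_k$, with
$$f_k(y)=e_k\rho^{-k}f(q_k+e_ky),\qquad H(y)=\int_y^\infty f_k.$$
Suppose $k\ge1$; for $k=0$, omit the lower threshold and the variable $Z_0$ below. The functions $f_k$, $1/f_k$ and $f_k'$ are bounded on a neighbourhood of $[0,b_k]$ of fixed width. The variation of $f_k$ from the left end of this neighbourhood to infinity is bounded by a geometric series.

(i) Given $\mathcal F_{k+1}$, the upper threshold is at $v=b_k+a_kt_{k+1}$. The lower one satisfies
$$H(t_k)=H(v)+\{1-\rho^kH(v)\}\,\beta/\rho^k,$$
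where $\beta$ is independent of $\mathcal F_{k+1}$ and has the beta law with parameters $n_k-n_{k+1}$ and $n-n_k$. A standardized beta variable with integer parameters $i,j$ is within $O(\min(i,j)^{-1/2})$ of $N(0,1)$; see Reiss (1989, Section 4.2). Thus
$$\frac\beta{\rho^k}=\frac{1-\rho}{1-\rho^{k+1}}+O(\varepsilon^2)+\{s_k+O(\varepsilon^2)\}\,\varepsilon Z_0,\qquad s_k^2=\frac{(1-\rho)(1-\rho^k)}{(1-\rho^{k+1})^3}.$$
Here $Z_0$ is within $O(\varepsilon)$ of $N(0,1)$, and the errors $O(\varepsilon^2)$ are nonrandom.

Given $t_k$ as well, the $N=n_k-n_{k+1}-1$ observations between the thresholds form a sample from the density proportional to $f_k$ on $(t_k,v)$. Write their average of $(y,\dots,y^r)$ as
$$\bar w=w(t_k,v)+N^{-1/2}D(t_k,v)Z,$$
where $w$ is the mean vector and $D$ is the positive square root of the covariance matrix. Apply Proposition 5 on $|Z_0|\le\varepsilon^{-1/4}$. It shows that $(Z_0,Z)$ is within $O(\varepsilon^{1/2})$ of a standard normal vector.

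With $\hat\mu_{k+1,0}=1$, the average of $y^j$ over all $n_k$ exceedances is
$$\frac N{n_k}\bar w_j+\frac{v^j}{n_k}+\frac{n_{k+1}}{n_k}\sum_{i=0}^j\binom ji v^{j-i}a_k^i\,\frac{\hat\mu_{k+1,i}}{e_{k+1}^i}.$$
These formulas express $\theta_k$ as $\Phi_k(\varepsilon Z_0,\varepsilon Z,\theta_{k+1},\zeta)$, where $\zeta=O(\varepsilon^2)$ collects the nonrandom errors. The map $\Phi_k$ does not depend on $n$. It vanishes at zero, where every empirical quantity takes its population value. Its first two derivatives are bounded in a fixed neighbourhood of zero.

Let $B_k$ be its derivative at zero in $(\varepsilon Z_0,\varepsilon Z)$. The derivative of $(\varepsilon Z_0,\varepsilon Z)\mapsto(t_k,\bar w)$ is block triangular, with diagonal blocks $-s_k(1-\rho^{k+1})/f_k(0)$ and $(1-\rho)^{-1/2}D(0,b_k)$. The derivative of $(t_k,\bar w)\mapsto\theta_k$ is triangular, with diagonal $1,1-\rho,\dots,1-\rho$. So $B_k^{-1}$ is bounded.

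Let $A_k$ be $\rho^{-1/2}$ times the derivative of $\Phi_k$ at zero in $\theta_{k+1}$. By Taylor's formula, $B_k^{-1}(R_k-A_kR_{k+1})=\Psi(Z_0,Z)$, where
$$|\Psi(z)-z|=O(\varepsilon^{1/2}),\qquad\|\nabla\Psi(z)-\mathrm{Id}\|=O(\varepsilon^{3/4})\qquad\text{for }|z|\le\varepsilon^{-1/4}.$$
Thus $\Psi$ is injective on this ball. By a change of variables, it maps the standard normal measure on the ball to a measure whose density is at most $1+O(\varepsilon^{1/4})$ times the standard normal density. The normal mass outside the ball is $O(\varepsilon)$. This proves (i).

(ii) Repeat the argument without conditioning. Now $\rho^kH(t_k)$ is beta with parameters $n_k+1$ and $n-n_k$, and Proposition 5 is applied to all $n_k$ observations on $(t_k,\infty)$. It follows that $R_k$ is within $O(\varepsilon_k^{1/4})$ of a centred normal law whose covariance is bounded and does not depend on $n$. In particular, the event in (i) fails with probability $O(\varepsilon_k^{1/4})$.

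Start from this approximation for $R_m$. Using (i), couple $R_{m-1},\dots,R_0$ successively with the corresponding Gaussian autoregression. The total probability of failure is $O(\sum_{k\le m}\varepsilon_k^{1/4})=O(\varepsilon_m^{1/4})$. ∎

## 4 A polynomial tail with the null distribution

The examples of Theorem 3 give each $cv_k$ the right limit, but the joint fluctuations of the coefficients may still reveal the tail. We now match these too. The construction uses the randomness of the sample thresholds, whose effect depends on the density at $q_k$, to cancel the effect of the growing scale.

**Theorem 7.** *For every sufficiently large $\alpha$, depending on $\rho$, there is a distribution $F$ with a positive, decreasing, convex $C^\infty$ density and with $\bar F(x)\asymp x^{-\alpha}$, such that*
$$d_{TV}\big(\mathcal L_F(cv_0,\dots,cv_m),\ \mathcal L_{\rm Exp}(cv_0,\dots,cv_m)\big)\le C\,(n\rho^m)^{-1/8}$$
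*whenever $n_m\ge2$. The constant does not depend on $n$ or $m$.*

**Proof.** *Construction.* Let $L(y)=1-2y+y^2/2$, the Laguerre polynomial of degree two. For small $c>0$, define $d_k>0$ by
$$c\,\{L(-d_k)+c(1-\rho^k)\}=1.\tag{12}$$
The $d_k$ decrease to a limit $d_\infty>0$, with $d_k-d_\infty=O(\rho^k)$. Set
$$b_k=\delta,\qquad a_k=(d_k+\delta)/d_{k+1}>1.$$
With this choice in (5), the point
$$x_*=q_k-d_ke_k\tag{13}$$
does not depend on $k$.

Let $\lambda_k$ be the functional on quartics whose values at $1,y,\dots,y^4$ are
$$1,\quad1,\quad2,\quad\mu_{3,k}=6-2c(1+d_k),\quad\mu_{4,k}=4\mu_{3,k}-4-4c+2cd_k^2.$$
Checking $h=1,y,y^2$ shows that
$$\lambda_k\big(h\,(L+c)\big)=c\,h(-d_k)\qquad\text{for every quadratic }h.\tag{14}$$
As $c\to0$, (12) gives $cd_k^2\to2$ uniformly in $k$. Therefore $a_k\to1$, $\mu_{3,k}\to6$ and $\mu_{4,k}\to24$ uniformly. These limits are the exponential values.

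Fix a smooth function $\chi$ equal to one near $0$ and to zero near $\delta$. Fix also a nonzero smooth $\psi\ge0$ with compact support in $(0,\delta)$. Put
$$g_k(y)=\frac1{1+c}\Big\{\chi(y)e^{-y}+(1-\chi(y))\frac\rho{a_k}e^{-(y-\delta)/a_k}\Big\}+\psi(y)P_k(y),$$
where the quartic $P_k$ is determined by (6) with $s=4$. The matrix of this linear system is the fixed positive definite matrix $(\int y^{i+j}\psi)_{0\le i,j\le4}$. Its right side tends to zero with $c$, uniformly in $k$.

Thus $g_k\to e^{-y}$ in $C^2[0,\delta]$, uniformly in $k$. For small $c$, all the $g_k$ are positive, decreasing and convex. Near $q_k$, the density (5) equals
$$f(x)=\frac{\rho^k}{(1+c)e_k}\,e^{-(x-q_k)/e_k},\tag{15}$$
so the pieces join smoothly.

Take $c$ so small that $\rho\sup a_k^6<1$ as well. Proposition 2(ii) gives $EP(Y_k)=\lambda_k(P)$ for quartics, and $f$ is regular with $r=2$. The $a_k$ converge geometrically to $a=1+\delta/d_\infty$, so $q_k\asymp a^k$. Hence $\bar F(x)\asymp x^{-\alpha}$ with $\alpha=\delta/\log a$. This exponent is continuous in $c$ and tends to infinity as $c\to0$, so it takes all large values.

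*Covariances.* Fix $k$. Put $y_k(x)=(x-q_k)/e_k$ and
$$D_j=\frac1{n\rho^k}\sum_{i=1}^n y_k(X_i)^j\,1_{(X_i>q_k)}-j!,\qquad j=0,1,2.$$
By (15) and the Bahadur representation of a sample quantile, $t_k=(1+c)D_0+o_p(n^{-1/2})$. For $k=0$, both $t_0$ and $D_0$ vanish. Expanding in the threshold gives, with errors $o_p(n^{-1/2})$,
$$\hat\mu_{k,1}/e_k=1+D_1-t_k,\qquad\hat\mu_{k,2}/e_k^2=2+D_2-2t_k.$$
So $S_{k,2}-2=D_2-4D_1+2(1+c)D_0+o_p(n^{-1/2})$. In other words,
$$V_k:=\frac{S_{k,2}-2}{2\varepsilon_k}=\varepsilon_k\sum_{i=1}^n\{\varphi_k(X_i)-E\varphi_k\}+o_p(1),\qquad\varphi_k(x)=\{L(y_k(x))+c\}1_{(x>q_k)}.$$

By (14), $E\varphi_k=c\rho^k$. For $j\le k$, the function $L(y_j)+c$ is a quadratic in $y_k$. By (13), its value at $y_k=-d_k$ is $L(-d_j)+c$. Hence (14) and (12) give
$$\operatorname{cov}(\varphi_j,\varphi_k)=\rho^kc\,\{L(-d_j)+c\}-c^2\rho^{j+k}=\rho^k.$$
The limiting covariance of $V_j$ and $V_k$ is therefore $\rho^{|j-k|/2}$.

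For exponential data the same expansion holds with $c=0$. By Laguerre orthogonality,
$$\operatorname{cov}(\varphi_j,\varphi_k)=\rho^kE\{L(W+(k-j)\delta)L(W)\}=\rho^k,$$
in agreement with del Castillo et al. (2014).

By Proposition 6(ii), the law of $(V_0,\dots,V_m)$ under either distribution is within $C\varepsilon_m^{1/4}$ of a centred normal law that does not depend on $n$. Letting $n\to\infty$ with $m$ fixed shows that these two normal laws coincide. Since $cv_k$ is the same function of $V_k$ in both cases, the result follows. ∎

Consequently, if $n\rho^m\to\infty$, the power against $F$ of any test based on $cv_0,\dots,cv_m$ differs from its size by $o(1)$. This covers $T_m$, other weightings of its terms, and simultaneous limits for the coefficients at these thresholds.

In contrast, the ratio of the sample maximum to the median detects $F$. It is $O_p(\log n)$ for exponential data and of order $n^{1/\alpha}$ under $F$.

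The tail of $F$ cannot be regularly varying, since its residual CV would then tend to $(1-2/\alpha)^{-1/2}$. We have not optimized the range of $\alpha$ in Theorem 7.

## 5 Power of tests with multiple thresholds

A *grid test of order $r$* is a measurable function $\phi_n$, with values in $[0,1]$, of all the $S_{k,j}$ with $2\le j\le r$ and $n_k\ge2$. The number of thresholds is now unrestricted. Write $E_0$ for expectation under the exponential law. A sequence of tests is *consistent* against a class if $E_0\phi_n\to0$ and $E_F\phi_n\to1$ for every $F$ in the class.

**Proposition 8.** *If $F$ does not pass to order $r$, there are $k$ and $\eta>0$ such that $\Pr\{\max_{2\le j\le r}|S_{k,j}-j!|>\eta\}\to1$.*

**Proof.** Suppose first that $EX^r=\infty$. With $F_n$ the empirical distribution function, Hölder's inequality gives, for every $M$,
$$\hat\mu_{0,1}\le M+\hat\mu_{0,r}^{1/r}\{1-F_n(M)\}^{1-1/r}.$$
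Since $\hat\mu_{0,r}\to\infty$ almost surely, so does $S_{0,r}$.

Otherwise there is a $k$ such that the standardized residual moments differ from $(2!,\dots,r!)$ at every possible choice of $q_k$. These choices form a compact interval, so the difference is bounded away from zero on a neighbourhood of it. The distance from $\hat q_k$ to the interval tends to zero. Moreover, $n^{-1}\sum_i(X_i-t)_+^j\to E(X-t)_+^j$ locally uniformly in $t$, by monotonicity and the law of large numbers. ∎

Call a distribution *eventually exponential* if it is built by (5) from $r$-admissible cells, all but finitely many of which are $(1,\delta,e^{-y})$. By Proposition 2, its density is regular.

**Proposition 9.** *Suppose that $\limsup_nE_G\phi_n\le\gamma$ for every eventually exponential $G$. Then there is a distribution $F$ with a positive smooth density such that $E_FX^{\alpha_r}=\infty$ and $\liminf_nE_F\phi_n\le\gamma$.*

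**Proof.** We fix the cells of $F$ in stages. At stage $i$, complete the finitely many cells already fixed with exponential cells, and call the result $G_i$. Choose a sample size $N_i>N_{i-1}$ with $E_{G_i}\phi_{N_i}\le\gamma+1/i$.

Choose $J$ beyond the fixed cells with $N_i\rho^J\le1/i$, and fix all cells below $J$ as in $G_i$. Whatever is done later, $F$ and $G_i$ agree below $q_J$. Thus $E_F\phi_{N_i}\le\gamma+2/i$.

Next append $l$ copies of an admissible cell with $(\rho a^{\alpha_r})^l\ge1/2$. Such a cell exists for every $l$, by the definition of $\alpha_r$. For $J\le k<J+l$, (4) gives $q_{k+1}\ge(1-\rho a_2^*)e_k$. The interval $(q_{k+1},q_{k+2})$ therefore contributes at least
$$\tfrac12(1-\rho)\rho^{J+1}\{(1-\rho a_2^*)e_J\}^{\alpha_r}$$
to $E_FX^{\alpha_r}$. This bound does not depend on $l$. Choose $l$ so that these contributions add up to at least one, and go on to the next stage. ∎

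**Theorem 10.** *Let $p>0$. There is a sequence of grid tests of order $r$ that is consistent against all continuous distributions with $EX^p=\infty$ if and only if $p<\alpha_r$.*

**Proof.** Let $p<\alpha_r$. By Theorem 3, no distribution in the class passes to order $r$. Reject when $|S_{k,j}-j!|>1/l_n$ for some $k\le l_n$ and $2\le j\le r$. If $l_n\to\infty$ slowly enough, the size tends to zero. The power tends to one by Proposition 8.

Now let $p\ge\alpha_r$ and $E_0\phi_n\to0$. By Proposition 9, it suffices to show that $E_G\phi_n\to0$ for every eventually exponential $G$.

Let the cells of $G$ be exponential from $K\ge1$ onwards. Then $\bar G(x)=\rho^Ke^{-(x-q_K)/e_K}$ on a half-line that starts strictly below $q_K$. Generate samples from $G$ and from the standard exponential law by applying their quantile functions to the same uniform variables. With probability tending to one, their $n_K+1$ largest observations are related by the map $x\mapsto q_K+e_K(x-K\delta)$. On this event the two samples have the same $R_K$, and the same $S_{k,j}$ for all $k\ge K$.

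Condition on the $n_K+1$ largest uniform variables, and apply Proposition 6(i) $K$ times. For each distribution, the conditional law of $(R_0,\dots,R_{K-1})$ is within $o(1)$ of a normal law, uniformly for bounded $R_K$. This normal law has a fixed nonsingular covariance and a mean that is linear in $R_K$.

The ratio of the two normal densities is bounded when $R_K$ and the argument stay in compact sets. Also, $(R_0,\dots,R_K)$ is tight, and $S_{k,j}$ is the same function of $R_k$ under both distributions. So for every $\eta>0$ there is an $M$ such that
$$E_G\phi_n\le M\,E_0\phi_n+\eta+o(1).$$
Hence $E_G\phi_n\to0$. ∎

For $p\ge\alpha_r$, the proof gives an alternative, depending on the sequence of tests, against which the power tends to zero along a subsequence. For $T_m$ the same exponent is critical at any fixed significance level.

**Corollary 11.** *Let $m=m_n\to\infty$ with $n\rho^m\to\infty$, and reject when $T_m$ exceeds its null quantile of order $1-\gamma$, where $0<\gamma<1$. The power tends to one whenever $EX^p=\infty$ for some $p<\alpha_2$. There is a positive smooth density with $EX^{\alpha_2}=\infty$ for which the lower limit of the power is at most $\gamma$.*

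**Proof.** Under the null hypothesis, the proof of Theorem 7 allows $(V_0,\dots,V_m)$ to be replaced, with probability tending to one, by a centred normal vector with covariance $(\rho^{|j-k|/2})$. Since $cv_k=(1+2\varepsilon_kV_k)^{1/2}$, we have $|(cv_k-1)/\varepsilon_k-V_k|\le2\varepsilon_kV_k^2$. As $\sum_{k\le m}\varepsilon_k\to0$, it follows that $T_m=\sum V_k^2+o_p(1)$.

The eigenvalues of the covariance matrix are bounded, and their sum is $m+1$. By Lyapunov's theorem, $(T_m-m-1)/\sigma_m$ is asymptotically standard normal for some $\sigma_m\asymp\sqrt m$. The critical point is therefore $O(\log n)$. Under the alternatives of the first assertion, Theorem 3 and Proposition 8 bound $T_m/n$ away from zero with probability tending to one.

For an eventually exponential $G$, the coupling in the proof of Theorem 10 changes $T_m$ by $O_p(1)=o_p(\sigma_m)$. The power against $G$ thus tends to $\gamma$, and Proposition 9 applies. ∎

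## 6 Finer grids

As $\rho\uparrow1$, Proposition 1 gives $\alpha_2\sim2/(1-\rho)$. Every geometric grid therefore leaves some polynomial tails undetected. The last result says how fast the grid must be refined for the population coefficients to exclude all heavy tails.

**Theorem 12.** *Let $1=p_0>p_1>\cdots$ tend to zero, and put $h_k=1-p_{k+1}/p_k$. The following are equivalent.*

*(a) Every continuous distribution with finite variance, whose residual CV is one at thresholds $0=q_0<q_1<\cdots$ with $\bar F(q_k)=p_k$, has $Ee^{tX}<\infty$ for some $t>0$.*

*(b) $\sum_kh_k^2<\infty$.*

**Proof.** For a distribution with these unit coefficients, $(a_k,b_k)$ is 2-admissible with $\rho$ replaced by $1-h_k$. Put $M_k=q_k+e_k=E(X\mid X>q_k)$. Then (2) reads
$$a_k^2<\frac1{1-h_k^2},\qquad h_ka_ke_k<M_{k+1}-M_k<\frac{h_ke_k}{1-h_k}.\tag{16}$$

If (b) holds, then $e_k$ and $p_k/p_{k+1}$ are bounded, and (16) gives $q_k\le C\{1+\log(1/p_k)\}$. So $\bar F$ decreases at least exponentially.

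If (b) fails, use Proposition 1 to choose admissible cells with $\prod_ka_k(1-h_k^2)^{1/2}\ge1/2$. Join them as in (5), with $p_k$ in place of $\rho^k$. Identity (7) holds with $p_K/p_k$ in place of $\rho^{K-k}$ and with $\lambda_k(P)=EP(W)$. Taking $k=0$ and $P=y^2$ shows that $EX^2\le2$, so $p_Kq_K^2\to0$. Also,
$$p_Ke_K^2\le\prod_{k<K}(1+h_k)^{-1}\to0.$$
The remainder in (7) thus vanishes, and the residual CV is one at every $q_k$.

Now $e_k\to\infty$, and (16) gives
$$M_{k+1}-M_k\ge\frac{e_kh_k}{2\sqrt{1-h_k^2}}\ge\frac{e_k}4\log\frac{p_k}{p_{k+1}}.$$
Hence $M_k/\log(1/p_k)\to\infty$. By Jensen's inequality, $Ee^{tX}\ge p_ke^{tM_k}\to\infty$ for every $t>0$. ∎

By the Cauchy–Schwarz inequality, (b) implies $\log(1/p_k)=o(\sqrt k)$. The number of thresholds with $p_k\ge1/n$ must then be of larger order than $(\log n)^2$. The dyadic grid has only about $\log_2n$.
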